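# Denise Without Exceptional Sets: Optimal Ensembles for Robust PCA of Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Denise is a neural architecture that splits an $n\times n$ positive semidefinite matrix into a rank-$k$ part and a sparse part in one forward pass. Its universal approximation theorem requires the target to have a continuous factor. It therefore reaches the optimal decomposition only outside an exceptional set that depends on the data distribution. We prove a universal approximation theorem for arbitrary targets: any number of Denise networks can be chosen so that, at each input, only boundedly many of them fail. As a consequence, for $k\le n-2$, an ensemble of $N=n(n+1)/2$ networks solves robust PCA to any accuracy on every positive semidefinite matrix. For piecewise $C^2$ activations, the width of each network drops from $N+nk+2$ to $N$, which is optimal for our guarantee. The number of networks is optimal too: for $2\le k\le n-\sqrt n$, no $N-1$ continuous maps can do the same.

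## 1 Introduction

*Robust principal component analysis* (RPCA) separates a matrix $M$ into a low-rank signal $L$ and a sparse corruption $S$. For covariance matrices, Herrera, Krach, Kratsios, Ruyssen and Teichmann (2023) formulate it as

$$\min_{U\in\mathbb R^{n\times k}}\|M-UU^\top\|_{\ell_1}.\tag{1}$$

Their model, *Denise*, computes $U$ from $M$ with a feedforward network. Put $N=n(n+1)/2$. Their main result (Theorem 4.3 there) states that networks of width $N+nk+2$ uniformly approximate every map $M\mapsto U(M)U(M)^\top$ with $U$ continuous. Together with Lusin's theorem, this gives a network that is nearly optimal with high probability under a given distribution (Corollary 4.4 there).

However, a stored solver is meant to be reused on matrices whose distribution is unknown or changing. The exceptional set is then a real concern, and it cannot be removed by enlarging the network. Every Denise network with $k<n$ makes a large error on some matrix of rank one.

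Our contribution is to remove the exceptional set and to determine the cost of doing so. We show that

1. the approximation theorem extends to all continuous targets, and to arbitrary targets, when several networks are used;
2. $N$ networks of width $N$ solve (1) on all inputs;
3. $N$ networks are necessary when $2\le k<(n-k)^2$, and $N-3n$ are necessary for every $k\le n-2$.

For the setting $n=20$, $k=3$ used by Herrera et al., the width falls from 272 to 210, and the required number of networks is exactly 210.

## 2 Related Work

Convex relaxations recover a planted decomposition under incoherence assumptions (Candès et al., 2011; Chandrasekaran et al., 2011). We borrow their dual certificate technique in Lemma 5.6. On general matrices, $\ell_1$ low-rank approximation is NP-hard (Gillis & Vavasis, 2018). Franco (2024) studies the measurability and continuity of parametric low-rank approximations in Hilbert norms.

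Quantitative approximation theorems for continuous targets are given by Kratsios & Papon (2022) and Kratsios et al. (2026). Narrow networks were analysed by Hanin & Sellke (2017), Kidger & Lyons (2020) and Park et al. (2021). For $L^p$ approximation on a cube, the minimum width is the larger of the input and output dimensions when that number is at least two. This is due to Kim et al. (2024) for ReLU-like activations and to Shin et al. (2025) for squashable ones. We use the registers, encoders and half-plane cuts of these works. Their $L^p$ results control the measure of the failure set, whereas we need to control how the failure sets of different networks intersect.

The work closest to ours is Xiang & Li (2020), who show that exactly four continuous maps are needed to convert rotation matrices into quaternions. Proposition 4.6(ii) adapts their argument. Counting continuous branches of an algorithm goes back to Smale (1987), and related covering arguments appear in the study of replicable learning (Blondal et al., 2025).

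Our upper bound uses the classical fact that a $d$-dimensional space has families of small disjoint cells, of which at most $d$ miss any given point (Ostrand, 1965). For continuous targets we improve this count with a Wronskian argument known from subspace designs (Guruswami & Kopparty, 2016). The main new step is the matching lower bound for (1). To our knowledge, the number of continuous branches of robust PCA had not been determined.

## 3 Denise Ensembles

A *Denise model* is a map $\hat f(M)=U_\theta(M)U_\theta(M)^\top$. Here $U_\theta$ is a feedforward network with activation $\sigma$ and at least one hidden layer. It reads the $N$ lower-triangular entries of $M$ and returns an $n\times k$ matrix. The *width* is the size of its largest hidden layer.

An *ensemble* consists of models $\hat f_1,\dots,\hat f_m$. Given $M\ne0$, it forms the candidates

$$L_i=\operatorname{tr}(M)\,\hat f_i\big(M/\operatorname{tr}M\big)$$

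and returns a candidate $\hat L(M)$ that minimizes $\|M-L_i\|_{\ell_1}$. We set $\hat L(0)=0$. The selection uses no labels, and the output is positive semidefinite of rank at most $k$. Scoring a list of predictions by its best member is the principle of multiple choice learning (Guzmán-Rivera et al., 2012).

## 4 Theoretical Guarantees for Denise Ensembles

This section contains the statements. Section 5 proves them.

### 4.1 Notation

We write $\mathbb S_n\supset P_n\supset P_{k,n}$ for the symmetric matrices, the positive semidefinite ones, and those among them of rank at most $k$. The entrywise $\ell_1$-norm is $\|\cdot\|$, and $\langle A,B\rangle=\operatorname{tr}(AB)$. Let

$$\mathcal X=\{M\in P_n:\operatorname{tr}M\le1\},\qquad V(M)=\min_{L\in P_{k,n}}\|M-L\|,\qquad e(M,L)=\|M-L\|-V(M).$$

The optimal value $V$ of (1) is 1-Lipschitz and positively homogeneous. A matrix $L\in P_{k,n}$ with *excess* $e(M,L)=0$ is a *minimizer* for $M$. Following Herrera et al., $\sqrt C(X,P_{k,n})$ denotes the maps $UU^\top$ with $U:X\to\mathbb R^{n\times k}$ continuous.

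For $T\subset\{1,\dots,n\}$, let $1_T$ be its indicator vector, $I_T=\operatorname{diag}(1_T)$ and $J_T=1_T1_T^\top$. For the full index set we write $\mathbf 1,I,J$.

We impose the same condition on the activation as Herrera et al.

**Assumption 4.1.** The function $\sigma:\mathbb R\to\mathbb R$ is continuous, is not affine, and has a non-zero derivative somewhere.

Set $w_\sigma=N$ if $\sigma$ is $C^2$ outside a finite set, as are ReLU, sigmoid, tanh and GELU. Otherwise set $w_\sigma=N+1$.

### 4.2 Universal Approximation of Arbitrary Targets

Let $f:X\to P_{k,n}$. A model $\hat f$ is *$\varepsilon$-accurate at $M\in X$* if there is $M'\in X$ with

$$\|M-M'\|<\varepsilon\qquad\text{and}\qquad\|\hat f(M)-f(M')\|<\varepsilon .$$

**Theorem 4.2.** Let $X\subset P_n$ be compact, $f:X\to P_{k,n}$, $\varepsilon>0$ and $m\in\mathbb N$. In each case below, there are $m$ Denise models of width at most $w$ such that, at **every** $M\in X$, all but at most $q$ of them are $\varepsilon$-accurate.

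| | Hypothesis | $q$ | $w$ |
|---|---|---|---|
| (i) | $f\in\sqrt C(X,P_{k,n})$ | $0$ | $N+nk+1$ |
| (ii) | $f$ continuous | $k(n-k)$ | $N+nk+1$ |
| (iii) | $f$ arbitrary, $k\le n-2$ | $N$ | $w_\sigma$ |
| (iv) | $f$ positively homogeneous, $X=\mathcal X$, $k\le n-2$ | $N-1$ | $w_\sigma$ |

Whenever $f$ is continuous, one can take $M'=M$.

Case (i) contains the theorem of Herrera et al. The saving of one neuron there was known for non-polynomial activations (Kidger & Lyons, 2020). Cases (ii)–(iv) remove the factorization and continuity hypotheses. Note that $q$ depends on neither $m$ nor $\varepsilon$.

In all remaining statements, $1\le k\le n-2$.

**Corollary 4.3.** For all $\varepsilon>0$ and $m\in\mathbb N$ there are $m$ Denise models of width at most $w_\sigma$ such that, at every $M\in\mathcal X$, all but at most $N-1$ of them have excess less than $\varepsilon$. In particular, an ensemble of $N$ models satisfies

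$$\|M-\hat L(M)\|\le V(M)+\varepsilon\operatorname{tr}M\qquad\text{for all }M\in P_n .$$

Averaging over the models recovers the high-probability guarantee for a single network, at the smaller width.

**Corollary 4.4.** Let $\mathbb P$ be a Borel probability measure on $P_n$ and let $f^\star:P_n\to P_{k,n}$ be Borel, for example a selection of minimizers. For every $\varepsilon>0$ there are a compact set $K$ with $\mathbb P(K)\ge1-\varepsilon$ and one Denise model $\hat f$ of width at most $w_\sigma$ with $\max_K\|f^\star-\hat f\|<\varepsilon$.

### 4.3 Optimality of the Ensemble Size and the Width

Let $\kappa(n,k)$ be the least $m$ such that, for every $\varepsilon>0$, there are continuous maps $F_1,\dots,F_m:\mathcal X\to P_{k,n}$ with

$$\min_i e(M,F_i(M))<\varepsilon\qquad\text{for all }M\in\mathcal X .$$

The maps need not be networks and need not have continuous factors. Corollary 4.3 gives $\kappa(n,k)\le N$.

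**Theorem 4.5.**

(i) If $2\le k<(n-k)^2$, then $\kappa(n,k)=n(n+1)/2$.

(ii) If $2\le k\le n-2$, then $\kappa(n,k)\ge\binom n2$.

(iii) If $n\ge6$, then $\kappa(n,1)\ge\binom{n-2}2$.

Thus, in the range (i), the best worst-case excess of an ensemble tends to zero with growing depth if and only if the ensemble has at least $N$ members. The proof shows that $N$ members are already needed in every neighbourhood of one equicorrelation matrix.

**Proposition 4.6.**

(i) Let $\mathbb P$ be uniform on $\mathcal X$. There is $\varepsilon_0=\varepsilon_0(n,k)>0$ such that every Denise model of width less than $N$ satisfies $\mathbb P\big(e(M,\hat f(M))\ge\varepsilon_0\big)\ge\varepsilon_0$.

(ii) If $mk<n$, then for any $m$ Denise models there is a unit vector $u$ with $\|uu^\top-\hat f_i(uu^\top)\|\ge1$ for all $i$.

By (i), at least $\varepsilon_0m$ of any $m$ models of width $N-1$ fail at a common input. Hence Corollary 4.3 (for large $m$) and Corollary 4.4 are false at that width. By (ii), Theorem 4.2(ii) is false with $q=0$, and its value of $q$ is optimal for $k=1$.

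## 5 Proofs

Besides textbook results, we use one theorem of Leshno et al. (1993). If $\sigma$ is continuous and not a polynomial, then the span of the functions $x\mapsto\sigma(a^\top x+b)$ is dense in $C(\mathbb R^d)$ for locally uniform convergence.

### 5.1 Proof of the Universal Approximation Theorem

#### 5.1.1 Operations on Registers

Let $\mathcal G_w$ be the set of locally uniform limits of networks $\mathbb R^w\to\mathbb R^w$ of width at most $w$. It is closed under composition and under locally uniform limits. We call the coordinates *registers*. If $\sigma'(a)\ne0$, then

$$\sigma_\delta(u)=\frac{\sigma(a+\delta u)-\sigma(a)}{\delta\sigma'(a)}\longrightarrow u\qquad(\delta\to0)$$

locally uniformly. So $\mathcal G_w$ contains all affine maps, and the map that applies $\sigma$ to just one register.

Call $\sigma$ *curved* if it is $C^2$ near some $a$ with $\sigma'(a)\sigma''(a)\ne0$. Non-affine polynomials are curved. An activation that is $C^2$ outside a finite set is curved or piecewise affine.

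**Lemma 5.1.** Let $x$ be a tuple of registers, $y,y'$ two further registers, and $\phi$ a continuous function. The following operations, which fix all unmentioned registers, belong to $\mathcal G_w$:

(a) $y\leftarrow y+\phi(x)$, if $\sigma$ is curved;

(b) $(y,y')\leftarrow(y+\phi(x),0)$, for every $\sigma$;

(c) $y\leftarrow y_+=\max(y,0)$, if $\sigma$ is piecewise affine.

*Proof.* (a) We have $\sigma_\delta(u)=u+\mu u^2+o(\mu)$ with $\mu=\delta\sigma''(a)/(2\sigma'(a))$. Hence the sequence

$$y\leftarrow y-u/\mu,\qquad u\leftarrow\sigma_\delta(u),\qquad y\leftarrow y+u/\mu$$

converges to $y\leftarrow y+u^2$. By linear changes of variables and polarization, any multiple of a product of two registers can be added to a different register.

We now use a device of Ben-Or & Cleve (1992). Suppose a monomial $p(x)$ can be added to $y'$. Then

$$y\leftarrow y-x_iy',\qquad y'\leftarrow y'+p(x),\qquad y\leftarrow y+x_iy',\qquad y'\leftarrow y'-p(x)$$

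adds $x_ip(x)$ to $y$ and restores $y'$. The roles of $y$ and $y'$ are symmetric. Induction on the degree and Weierstrass' theorem give (a).

(b) For polynomial $\sigma$ use (a). Otherwise approximate $\phi$ by $\sum_jc_j\sigma(a_j^\top x+b_j)$, compute the terms one at a time in $y'$, and add them to $y$.

(c) Rescaling at a breakpoint, with a reflection if needed, yields the map $\lambda$ with $\lambda(y)=y$ for $y\ge0$ and $\lambda(y)=\alpha y$ for $y<0$, where $-1\le\alpha<1$. If $\alpha\ge0$, its iterates converge to $y_+$.

If $\alpha<0$, apply $y\leftarrow a+\lambda(y-a)$ for $a=-R,-R+\delta,\dots,0$. By induction, after step $a$ the inputs $y\ge a$ are unchanged and the inputs in $[-R,a)$ have moved into $[a,a+\delta]$. The result is within $\delta$ of $y_+$ on $[-R,\infty)$. ∎

#### 5.1.2 Systems of Cells

Fix $m$. An *$(\alpha,q)$-system* on a compact set consists of $m$ families with the following properties. Each family is a finite collection of disjoint compact *cells* of diameter at most $\alpha$. Each point is left uncovered by at most $q$ families.

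A compact interval has an $(\alpha,1)$-system of intervals in which every family covers the endpoints. To obtain it, choose $m$ disjoint fine grids of interior points and delete sufficiently small neighbourhoods of the grid points. When systems are multiplied family by family, the values of $q$ add.

**Lemma 5.2.** For each $\alpha>0$ there is an $(\alpha,2)$-system on $[0,1]^2$ with the following property. For each family $C_1,\dots,C_r$, there are a constant $Y$ and a composition of linear maps and operations $y\leftarrow y_+$ on $\mathbb R^3$ that fixes the first register and sends

$$(\tau,\tau p)\longmapsto(\tau,\,2\tau,\,(Y+j)\tau)\qquad(\tau\ge0,\ p\in C_j).$$

*Proof.* Let $1/\xi$ be a large integer. Consider the lines $y=x^2-(x-a)^2+c$ with $a\in\{0,\xi,\dots,1\}$ and $c\in\{-2,-2+\xi^2,\dots,2\}$. Take one copy for each family. Perturb each line by less than $\xi^2$ on $[0,1]$, so that no three of all these lines meet. For small $\delta>0$, no point of the square is within vertical distance $\delta$ of three lines.

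List the lines $\ell_1,\dots,\ell_r$ of one family in order of increasing $c$, and put

$$C_j=\{(x,y)\in[0,1]^2:\ y\ge\ell_i(x)\text{ for }i<j,\ \ y\le\ell_j(x)-\delta\}.$$

These cells are disjoint. Every point of the square lies below some line with $c=2$. So the family can miss a point only if that point is within $\delta$ of one of its lines. This gives $q=2$.

Cells with $c=-2$ are empty. In any other cell, comparison with a line of level $c-\xi^2$ gives

$$x^2+c-3\xi^2\le y\le x^2+c-(x-a)^2+\xi^2 .$$

Thus $|x-a|\le2\xi$, and the diameter is $O(\xi)$.

Let $g$ be an affine function whose derivative along a vector $v$ is $-1$. The map $p\mapsto p+g(p)_+v$ is affinely conjugate to $y\leftarrow y_+$. Put $Y=\max_j\ell_j(2)$. For $j=1,\dots,r$ in turn, with $s$ the slope of $\ell_j$, apply the three maps given by

$$(g,v)=\Big(\ell_j(x)-y,\ \big(\tfrac3\delta,\tfrac{3s}\delta+1\big)\Big),\quad\big(x-3,\ (-1,-s)\big),\quad\big(x-2,\ (-1,\,Y+j-\ell_j(3))\big).$$

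The first moves $C_j$ onto the part of $\ell_j$ with $x\ge3$. The second collapses it to $(3,\ell_j(3))$, and the third moves that point to $(2,Y+j)$. All three fix the later cells and the earlier points $(2,Y+i)$. Finally, multiply the constant term of every $g$ by the register $\tau$. ∎

Let $\Sigma=\{A\in P_n:\operatorname{tr}A=1\}$, and let $\mathcal T$ be the space of $U\in\mathbb R^{n\times k}$ with $U_{ab}=0$ for $b>a$. By the LQ decomposition, every matrix in $P_{k,n}$ has a factor in $\mathcal T$. For $k\le n-2$,

$$\dim\mathcal T=N-\tbinom{n-k+1}2\le N-3 .$$

**Lemma 5.3.** Let $k\le n-2$. For each $\alpha>0$ there is an $(\alpha,N-1)$-system on $\Sigma$ with the following property. Take any of its families $Q_1,\dots,Q_r$, any $R,\varepsilon>0$, and continuous curves $\gamma_j:[0,R]\to\mathcal T$ with a common value at $0$. Then some Denise model of width at most $w_\sigma$ satisfies

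$$\|\hat f(\tau A)-\gamma_j(\tau)\gamma_j(\tau)^\top\|<\varepsilon\qquad(A\in Q_j,\ 0\le\tau\le R).$$

*Proof.* Use as linear coordinates on $\mathbb S_n$ the trace $\tau$ and the numbers $(M_{ab}+\tau)/2$ with $a\ge b$ and $(a,b)\ne(n,n)$. Call the latter $x_1,\dots,x_{N-1}$. They embed $\Sigma$ affinely in $[0,1]^{N-1}$. Pull back a sufficiently fine product of interval systems, using Lemma 5.2 for the first two coordinates if $\sigma$ is piecewise affine. After empty cells are discarded, this is an $(\alpha,N-1)$-system.

After an arbitrarily small change, the curves are constant on some interval $[0,\tau_0]$ with $0<\tau_0<R$. Let $Z$ be the disjoint union of the compact sets $[\tau_0,R]\,Q_j$.

*Encoding.* Say that a register $z$ *encodes $l$ coordinates* if, for inputs in $Z$, the pair $(\tau,z)$ determines the factors of the cell that belong to $x_1,\dots,x_l$. Initially $x_1$ encodes one coordinate. If $\sigma$ is piecewise affine, we start instead with Lemmas 5.1(c) and 5.2, which encode two coordinates and free one register.

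Suppose $z$ encodes $l$ coordinates. Number the possible tuples of factors by distinct integers. The corresponding sets of pairs $(\tau,z)$ are compact and disjoint. By Tietze's theorem, some continuous $\phi(\tau,z)$ returns the number. Perform

$$x_{l+1}\leftarrow x_{l+1}+2R\,\phi(\tau,z).$$

Since the old value of $x_{l+1}$ lies in $[0,R]$, this register now encodes $l+1$ coordinates.

The operation is available in width $w_\sigma$. For curved $\sigma$, use Lemma 5.1(a). In the other cases, use Lemma 5.1(b) with the freed register or the extra register. We end with a register $z$ such that $(\tau,z)$ determines $j$ on $Z$. No step has changed $\tau$.

*Decoding.* Define $\Gamma(\tau,z)=\gamma_j(\tau)$ on the image of $[\tau_0,R]\,Q_j$, and $\Gamma=\gamma_1(0)$ on the strip $0\le\tau\le\tau_0$. These definitions agree where they overlap. Extend $\Gamma$ continuously to $\mathbb R^2$. At least $N-2\ge\dim\mathcal T+1$ registers are now free, so Lemma 5.1(b) computes $\Gamma(\tau,z)$.

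The whole composition lies in $\mathcal G_{w_\sigma}$ and returns $\gamma_j(\tau)$ for all $A\in Q_j$ and $\tau\in[0,R]$. Approximate it uniformly by a network. ∎

#### 5.1.3 Construction of the Models

*Proof of Theorem 4.2.* (i) Extend a continuous factor of $f$ to $\mathbb S_n$. Apply Lemma 5.1(b) with $N$ input registers, $nk$ output registers and one spare register.

(ii) Let $Q_s\in\mathbb R^{n\times k}$ have as its columns $(1,s,\dots,s^{n-1})^\top$ and the first $k-1$ derivatives of this vector. For $Y\in\mathbb R^{n\times k}$ of rank $k$, the determinant $\det(Y^\top Q_s)$ is the Wronskian of $k$ independent polynomials of degree less than $n$. In a basis with distinct degrees $d_i$, one sees that it is a non-zero polynomial of degree $\sum_id_i-\binom k2\le k(n-k)$. So, for each $L\in P_{k,n}$, the map $Q_s^\top$ is injective on the range of $L$ for all but at most $k(n-k)$ values of $s$.

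For $\eta>0$, the regularized Nyström factor

$$U_{s,\eta}(L)=LQ_s(Q_s^\top LQ_s+\eta I)^{-1/2}$$

is continuous in $L$. With $A=L^{1/2}Q_s$,

$$L-U_{s,\eta}U_{s,\eta}^\top=\eta\,L^{1/2}(AA^\top+\eta I)^{-1}L^{1/2}\succeq0 .$$

The trace of this matrix decreases as $\eta\downarrow0$. It tends to zero for each non-exceptional $s$, because $A$ and $L$ then have the same range.

Consider the set of $L$ for which this trace is below $\varepsilon/(2n)$ for all but at most $k(n-k)$ values $s\in\{1,\dots,m\}$. These sets are open, increase as $\eta\downarrow0$, and cover $P_{k,n}$. Hence one of them contains the compact set $f(X)$. Since $\|B\|\le n\operatorname{tr}B$ for $B\succeq0$, it remains to apply (i), with accuracy $\varepsilon/2$, to the $m$ factors $U_{s,\eta}\circ f$.

(iii) Let $R>0$ bound the trace on $X$. Pair the families of Lemma 5.3 with those of an $(\alpha,1)$-system on $[0,R]$. Fix one pair, with cells $Q_j$ and intervals $I_0\ni0,I_1,I_2,\dots$. Its *blocks* are $I_0\Sigma$ and the sets $I_lQ_j$ with $l\ge1$. For small $\alpha$ they have diameter less than $\varepsilon$.

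In each block that meets $X$, choose a point $M'\in X$. Let the relevant curves $\gamma_j$ equal a fixed factor of $f(M')$ on the relevant interval. Extend the curves continuously, keeping a common value at $0$. The resulting model is $\varepsilon$-accurate at $\tau A\in X$ whenever both $A$ and $\tau$ are covered. This fails for at most $(N-1)+1$ pairs.

(iv) Take $\alpha<\varepsilon$. Choose $A_j\in Q_j$ and $U_j\in\mathcal T$ with $f(A_j)=U_jU_j^\top$. Apply Lemma 5.3 with $\gamma_j(\tau)=\sqrt\tau\,U_j$, and take $M'=\tau A_j$.

The last assertion holds by construction in (i) and (ii), and follows from uniform continuity in (iii) and (iv). ∎

*Proof of Corollary 4.3.* Choose a minimizer for each $A\in\Sigma$ and extend the choice homogeneously. The excess is 2-Lipschitz in $M$ and 1-Lipschitz in $L$. Apply Theorem 4.2(iv) with $\varepsilon/3$. ∎

*Proof of Corollary 4.4.* By Lusin's theorem, $f^\star$ is continuous on a compact set $X$ with $\mathbb P(X)\ge1-\varepsilon/2$. Apply Theorem 4.2(iii) with accuracy $\varepsilon/2$ and $m\ge2N/\varepsilon$. The compact sets $K_i=\{M\in X:\|f^\star(M)-\hat f_i(M)\|\le\varepsilon/2\}$ satisfy $\sum_i\mathbb P(X\setminus K_i)\le N$. One of them therefore has probability at least $1-\varepsilon$. ∎

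### 5.2 Proof of the Lower Bound on the Ensemble Size

#### 5.2.1 A Covering Criterion

**Lemma 5.4.** Let $B$ be a closed ball around $0$ in a Euclidean space $H$, and let $M:B\to P_n$ be continuous. Let $O_j\subset\mathbb S_n$ be finitely many disjoint open sets, and let $g_j$ be linear functionals on $H$. Suppose that, for every $E\in B$, each minimizer for $M(E)$ lies in some $O_j$, and that this $j$ satisfies $g_j(E)<0$ when $E\in\partial B$. Then $\kappa(n,k)\ge\dim H+1$.

*Proof.* The condition imposed on a pair $(E,L)$ is open, and the sublevel sets of $e(M(E),L)$ in $B\times P_{k,n}$ are compact. So there is $\varepsilon>0$ such that the condition holds for all pairs with excess at most $\varepsilon$.

Let $m=\kappa(n,k)$. By homogeneity, there are continuous maps $F_1,\dots,F_m:B\to P_{k,n}$ with $\min_ie(M(E),F_i(E))<\varepsilon$ on $B$. Put

$$\lambda_{ij}(E)=\big(\varepsilon-e(M(E),F_i(E))\big)_+\,\mathbb 1\{F_i(E)\in O_j\}.$$

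These functions are continuous, since the indicator is locally constant wherever the first factor is positive. At each $E$, at least one and at most $m$ of them are positive.

Identify the $g_j$ with vectors in $H$ and set $\Psi=-\sum\lambda_{ij}g_j/\sum\lambda_{ij}$. Then $\langle\Psi(E),E\rangle>0$ on $\partial B$. The same holds for $\Psi-y$ when $y$ is small, so $\Psi-y$ has a zero by Brouwer's theorem. Hence $\Psi(B)$ has non-empty interior. It is also contained in finitely many simplices of dimension at most $m-1$. Thus $m-1\ge\dim H$. ∎

#### 5.2.2 The Minimizers for an Equicorrelation Matrix

Put $t=n-k\ge2$. For $M\in P_n$ and $L\in P_{k,n}$, let $S=M-L$, $d_a=\sum_b|S_{ab}|$ and $D=\operatorname{diag}(d)$. Diagonal dominance gives $D\succeq S$, so the quadratic form of $D-M$ is non-negative on $\ker L$. Therefore

$$\operatorname{tr}D=\|M-L\|,\qquad D-M\text{ has at most }k\text{ negative eigenvalues}.\tag{2}$$

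In this subsection and the next, let $k\ge2$ and

$$\beta=\max(t^2,k+1),\qquad M_0=I+\frac{J}{\beta-k},\qquad V_0=t+\frac{t^2}\beta\le t+1 .$$

The case $k<t^2$, which is equivalent to $V_0=t+1$, is called *critical*. A set $T$ is *admissible* if $|T|=t$, or if $|T|=t+1$ in the critical case. Define $L_T=M_0-S_T$, where

$$S_T=\begin{cases}I_T+J_T/\beta,&|T|=t,\\ I_T,&|T|=t+1.\end{cases}$$

For $|T|=t$, the matrix $S_T$ is the Schur complement of $M_0$ on $T$. For $|T|=t+1$, we have $L_T=I_{T^c}+J/(\beta-k)$. In both cases $L_T\succeq0$ has rank exactly $k$, and $\|S_T\|=V_0$.

**Lemma 5.5.** The minimizers for $M_0$ are exactly the matrices $L_T$ with $T$ admissible.

*Proof.* Suppose $\|M_0-L\|\le V_0$, and let $T=\{a:d_a\ge1\}$. The block of $D-M_0$ on $T^c$ is negative definite, so (2) gives $|T|\ge t$.

*Case $|T|>t$.* Then $\operatorname{tr}D\ge t+1$. So we are in the critical case, $|T|=t+1$ and $D=I_T$. In particular, $S$ is supported on $T\times T$. The Schur complement of $L$ on $T$ is

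$$(I_T-S)+J_T/(\beta-1).$$

It has rank at most one, and both summands are positive semidefinite. Hence $S=I_T-\gamma J_T$ with $\gamma\ge0$. Now $d_a=1$ reads $|1-\gamma|+t\gamma=1$, which forces $\gamma=0$. Thus $L=L_T$.

*Case $|T|=t$.* By (2), the Schur complement of $D-M_0$ on $T$ is positive semidefinite. It equals

$$\operatorname{diag}(d_a-1)_{a\in T}-J_T/\beta',\qquad\beta'=\beta+\sum_{a\notin T}\frac{d_a}{1-d_a}.$$

Put $s=\sum_{a\notin T}d_a$. Testing with $1_T$ gives

$$\operatorname{tr}D\ge t+s+t^2/\beta' .$$

If $s\ge1$, this exceeds $V_0$. If $0<s<1$, then $\beta'\le\beta+s/(1-s)<\beta/(1-s)$, and so

$$\operatorname{tr}D>t+s+(1-s)t^2/\beta\ge V_0 .$$

Hence $s=0$, and $L$ agrees with $M_0$ on the $k$ rows in $T^c$. The rank bound forces the Schur complement of $L$ on $T$ to vanish. Thus $L=L_T$. ∎

#### 5.2.3 The Optimal Value Near the Equicorrelation Matrix

For admissible $T$ define

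$$G_T=\begin{cases}v_Tv_T^\top,\quad v_T=1_T-\frac t\beta1_{T^c},&|T|=t,\\[2pt] \frac{t+1}tI_T-\frac1tJ_T,&|T|=t+1.\end{cases}$$

For $|T|=t$ we have $\mathbf 1^\top v_T=t(\beta-k)/\beta\ne0$. Direct multiplication gives $L_TG_T=0$ in both cases. The entries of $G_T$ equal $1$ on the support of $S_T$ and have modulus at most $1/2$ elsewhere. In particular, $\langle G_T,M_0\rangle=\langle G_T,S_T\rangle=V_0$.

**Lemma 5.6.** The matrices $L_T$ have disjoint open neighbourhoods $O_T$ such that, for small $E\in\mathbb S_n$, each minimizer for $M_0+E$ lies in some $O_T$. For this $T$,

$$V(M_0+E)\ge V_0+\langle G_T,E\rangle-O(\|E\|^2).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\ker L_T$. For $Z\in\mathbb S_n$, let $Z^\circ$ be $Z$ with its entries on the support of $S_T$ set to zero.

The linear map $Z\mapsto(Z^\circ,\Pi Z\Pi)$ is injective. Indeed, let $Z$ lie in its kernel. If $|T|=t$, then $Z$ is supported on $T\times T$. Since $\ker L_T$ projects onto $\mathbb R^T$, we get $Z=0$. If $|T|=t+1$, then $Z$ is diagonal and supported on $T$. Here $\ker L_T$ contains the difference of any two coordinate vectors in $T$. So $Z_{aa}+Z_{bb}=0$ for distinct $a,b\in T$, and $|T|\ge3$ gives $Z=0$.

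Now let $L=L_T+Z\in P_{k,n}$ with $Z$ small. In block form with respect to the range and kernel of $L_T$, the Schur complement of $L$ vanishes. Hence $\Pi Z\Pi=O(\|Z\|^2)$. Since $G_T=\Pi G_T\Pi$, also $\langle G_T,Z\rangle=O(\|Z\|^2)$. Together with injectivity, this gives $c>0$ such that

$$\|M_0-L\|\ge\langle G_T,S_T-Z\rangle+\tfrac12\|Z^\circ\|\ge V_0+c\|Z\|\tag{3}$$

for $L$ in a small neighbourhood $O_T$ of $L_T$.

By Lemma 5.5 and compactness, for small $E$ every minimizer $L$ for $M_0+E$ lies in one of these neighbourhoods. It satisfies $\|M_0-L\|\le V_0+2\|E\|$, so (3) gives $Z=O(\|E\|)$. The claim follows from $V(M_0+E)\ge\langle G_T,S_T+E-Z\rangle$. ∎

**Lemma 5.7.** There are $c>0$ and a subspace $H\subset\mathbb S_n$ such that $V(M_0+E)\le V_0-c\|E\|$ for all small $E\in H$. One can take $\dim H\ge N-1$ in the critical case, and $\dim H\ge N-n-1$ otherwise.

*Proof.* Let $\psi(E)=\limsup_{s\downarrow0}(V(M_0+sE)-V_0)/s$. The difference quotients are 1-Lipschitz in $E$. By compactness of the unit sphere, it suffices to find $H$ with $\psi<0$ on $H\setminus\{0\}$. Set

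$$\mathcal D=\{\operatorname{diag}(\delta)+w\mathbf 1^\top+\mathbf 1w^\top:\ \delta,w\in\mathbb R^n\}.$$

*Step 1: two upper bounds.* Let $|T|=t$ and let $M$ be near $M_0$. Subtracting from $M$ its Schur complement on $T$ leaves a matrix in $P_{k,n}$. This Schur complement has positive entries, so its norm is

$$\min\{x^\top Mx:\ x_a=1\text{ for }a\in T\}\le v_T^\top Mv_T .$$

Therefore

$$\psi(E)\le\langle G_T,E\rangle\qquad(|T|=t,\ E\in\mathbb S_n).\tag{4}$$

In the critical case, let $|T|=t+1$, $E\in\mathcal D$ and $\mu=1/(\beta-k)$. For small $s$, the matrix

$$\mu(\mathbf 1+sw/\mu)(\mathbf 1+sw/\mu)^\top+I_{T^c}\operatorname{diag}(\mathbf 1+s\delta)$$

lies in $P_{k,n}$. Its distance from $M_0+sE$ is $V_0+s\sum_{a\in T}\delta_a+O(s^2)$. Since $G_T\mathbf 1=0$,

$$\psi(E)\le\sum_{a\in T}\delta_a=\langle G_T,E\rangle\qquad(|T|=t+1,\ E\in\mathcal D).\tag{5}$$

*Step 2: linear algebra.* Suppose $\langle G_T,E\rangle$ takes the same value for all $|T|=t$. We claim that $E\in\mathcal D$.

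Take distinct $a,a',b,b'$. Since $k\ge2$, some set of size $t-2$ avoids them. Add to it one of $a,a'$ and one of $b,b'$. The alternating sum over the four choices gives

$$E_{ab}-E_{ab'}-E_{a'b}+E_{a'b'}=0 .$$

So $w_a=(E_{ab}+E_{ab'}-E_{bb'})/2$ does not depend on the distinct indices $b,b'\ne a$. It follows that $E_{ab}=w_a+w_b$ for $a\ne b$, which proves the claim.

If moreover the common value is zero and $\delta=0$, then $E=0$. Indeed, $(w^\top v_T)(\mathbf 1^\top v_T)=0$ for all $|T|=t$ forces $w$ to be constant, and then zero. In particular,

$$\mathcal K=\{E:\langle G_T,E\rangle=0\text{ for all }|T|=t\}$$

has dimension at most $n$.

*Step 3: the non-critical case.* Let $g_1(E)$ be the average of $\langle G_T,E\rangle$ over $|T|=t$, and let $H$ be a complement of $\mathcal K$ in $\ker g_1$. For $0\ne E\in H$, the numbers $\langle G_T,E\rangle$ have mean zero and do not all vanish. So $\psi(E)<0$ by (4).

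*Step 4: the critical case.* Let $g_2(E)$ be the average of $\langle G_T,E\rangle$ over $|T|=t+1$, and let $\varrho(E)=\operatorname{dist}(E,\mathcal D)$.

The function $g_1(E)-\min_{|T|=t}\langle G_T,E\rangle$ is non-negative, continuous and positively homogeneous. Its zero set is a subspace, under which it is invariant. By Step 2, this subspace lies in $\mathcal D$. Hence the function is at least $c_1\varrho(E)$ for some $c_1>0$. By (4), (5) and the Lipschitz property,

$$\psi\le g_1-c_1\varrho,\qquad\psi\le g_2+2\varrho .$$

Take $H=\ker(g_1+\frac{c_1}4g_2)$. Suppose $E\in H$ and $\psi(E)\ge0$. Adding $c_1/4$ times the second inequality to the first gives $0\le-c_1\varrho(E)/2$, so $E\in\mathcal D$.

By (4) and (5), all admissible $T$ now have $\langle G_T,E\rangle\ge0$. A combination of these numbers with positive coefficients vanishes, so they are all zero. In particular, $\sum_{a\in T}\delta_a=0$ for all $|T|=t+1$. As $t+1<n$, this gives $\delta=0$. Step 2 yields $E=0$. ∎

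*Proof of Theorem 4.5(i) and (ii).* Let $B$ be a small ball in $H$, and put $M(E)=M_0+E$ and $g_T=\langle G_T,\cdot\rangle$. If $E\in\partial B$ and $O_T$ contains a minimizer for $M(E)$, then Lemmas 5.6 and 5.7 give

$$g_T(E)\le-c\|E\|+O(\|E\|^2)<0 .$$

Lemma 5.4 yields $\kappa\ge N$ in the critical case and $\kappa\ge N-n=\binom n2$ otherwise. Corollary 4.3 gives $\kappa\le N$. ∎

#### 5.2.4 The Rank-One Case

*Proof of Theorem 4.5(iii).* We construct a problem with many ties on a box, and then enforce the box with two extra rows.

Let $p=n-2\ge4$. Let $H$ consist of the symmetric $p\times p$ matrices with zero diagonal and zero total sum, so that $\dim H=\binom p2-1$. For $|T|=2$ put $g_T(E)=\sum_{a,b\notin T}E_{ab}$. These numbers have mean zero. If $r_a$ are the row sums of $E$, then $g_{\{a,b\}}(E)=2(E_{ab}-r_a-r_b)$. If all of them vanish, summing over $b\ne a$ gives $r_a=(p-2)r_a$, and hence $E=0$. Therefore

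$$\min_Tg_T(E)<0\qquad(0\ne E\in H).\tag{6}$$

*The box problem.* For small $\eta>0$, let $B\subset H$ be a ball on which $|E_{ab}|\le\eta/8$. Put $W=\frac\eta2(J-I)+E$ and

$$\Phi_E(x)=\sum_{a\ne b}|W_{ab}-x_ax_b|-\sum_ax_a^2+2\sum_a|1-x_a| .$$

We minimize $\Phi_E$ over $[\eta,1]^p$. For $\eta=0$ it equals, up to a constant,

$$\Big(\sum_ax_a-2\Big)^2+2\sum_ax_a(1-x_a).$$

So for small $\eta$, uniformly in $E\in B$, every minimizer is close to some $1_T$ with $|T|=2$.

Near $1_T$ we have $x_ax_b>W_{ab}$ whenever $a\in T$. The slopes of $\Phi_E$ in $x_b$ are thus close to $-2$ for $b\in T$ and close to $2$ for $b\notin T$. Hence the minimizer is exactly $x^T=1_T+\eta1_{T^c}$. Since $\eta^2<W_{ab}<\eta$ for $a\ne b$,

$$\Phi_E(x^T)=\mathrm{const}+2g_T(E).$$

By (6), every minimizer of $\Phi_E$ with $E\ne0$ is an $x^T$ with $g_T(E)<0$. Fix such an $\eta$.

*Enforcing the box.* For large $\Lambda$, let $v=(\Lambda,\Lambda+1)^\top$, $z=(\eta\Lambda,\Lambda+1)^\top$ and

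$$M(E)=\begin{pmatrix}\Lambda^{7/4}I+W&\mathbf 1z^\top\\ z\mathbf 1^\top&vv^\top+\Lambda^{1/2}I\end{pmatrix}.$$

This matrix is positive definite because $\Lambda^{7/4}\Lambda^{1/2}\gg\Lambda^2$. The loss of $uu^\top$, with $u=(x,y)\in\mathbb R^p\times\mathbb R^2$, is

$$\mathcal L(x,y)=\sum_a|\Lambda^{7/4}-x_a^2|+\sum_{a\ne b}|W_{ab}-x_ax_b|+2\sum_a\|z-x_ay\|+\|vv^\top+\Lambda^{1/2}I-yy^\top\| .$$

Let $(x,y)$ be optimal, with the sign chosen so that $y^\top v\ge0$. All estimates below are uniform in $E\in B$. Comparison with $(\mathbf 1,v)$ gives $\mathcal L(x,y)\le p\Lambda^{7/4}+O(\Lambda)$, so $x=O(\Lambda^{7/8})$. Next,

$$\|vv^\top-yy^\top\|\ge|v-y|_2\,|v+y|_2/\sqrt2\ge\Lambda|v-y|_2 .$$

Comparison with $(x,v)$ therefore gives $(\Lambda-O(\Lambda^{7/8}))\,|v-y|_2\le4\Lambda^{1/2}$, so $y-v\to0$. It follows that

$$\mathcal L(x,y)\ge p\Lambda^{7/4}+(\Lambda-O(\Lambda^{7/8}))\|x\|-O(\Lambda),$$

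and hence $x=O(1)$. For this $y$ and all bounded $x'$,

$$\mathcal L(x',y)=C+4\Lambda\sum_a\operatorname{dist}(x'_a,[\eta,1])+\Phi_E(x')+o(1),$$

where $C$ does not depend on $x'$. Thus, along any sequence with $\Lambda\to\infty$ and $(E,x)\to(E^*,x^*)$, the point $x^*$ minimizes $\Phi_{E^*}$ on the box.

Let $O_T$ be the set of $L$ with $L_{aa}>1/2$ for $a\in T$ and $L_{aa}<1/2$ for the other $a\le p$. By compactness, the sets $O_T$ and functionals $g_T$ satisfy the hypothesis of Lemma 5.4 for large $\Lambda$. This gives $\kappa(n,1)\ge\binom p2$. ∎

### 5.3 Proof of the Width and Factorization Obstructions

*Proof of Proposition 4.6.* (i) The first layer of a model of width less than $N$ has a kernel. So the model is constant along some direction $K\in\mathbb S_n$ with $\|K\|=1$.

Fix any unit direction $K_0$. Choose $T$ with $|T|=n-k$ such that $K_0$ has a non-zero row outside $T$. Let $M_1=\mu(I+I_{T^c})$, with $\mu>0$ so small that $M_1$ is interior to $\mathcal X$. By (2), every $L$ has $\operatorname{tr}D\ge\mu|T|$, with equality only if $D=\mu I_T$. The rank bound then shows that $L_1=2\mu I_{T^c}$ is the only minimizer for $M_1$.

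Let $M_2=M_1+sK_0$ with $s>0$ small. The loss of $L_1$ at $M_2$ is $\|(M_2)_{TT}\|+cs$ with $c>0$. The decomposition whose residual is the Schur complement on $T$ has loss $\|(M_2)_{TT}\|+O(s^2)$. Fix $s$ so small that $M_2$ is interior to $\mathcal X$ and $L_1$ is not a minimizer for $M_2$. Then the continuous function

$$(M,K)\longmapsto\min_{L\in P_{k,n}}\max\{e(M,L),\,e(M+sK,L)\}$$

is positive at $(M_1,K_0)$.

It is therefore at least some $c'>0$ for all $M$ in a ball $\Omega$ around $M_1$ and all $K$ near $K_0$. We may assume that $\Omega$ and $\Omega+sK$ lie in $\mathcal X$. A model that is constant along such a $K$ has excess at least $c'$ at $M$ or at $M+sK$, for each $M\in\Omega$. So its excess is at least $c'$ with probability at least $\mathbb P(\Omega)/2$. Finitely many such neighbourhoods cover the unit sphere of directions, which gives $\varepsilon_0$.

(ii) Let $U_i$ be the factor computed by the $i$-th network. The map $u\mapsto\big(U_i(uu^\top)^\top u\big)_{i\le m}$ from $S^{n-1}$ to $\mathbb R^{mk}$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero $u$. There, for every $i$,

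$$1=u^\top\big(uu^\top-\hat f_i(uu^\top)\big)u\le\|uu^\top-\hat f_i(uu^\top)\| .\qquad∎$$

## 6 Discussion

We have replaced the high-probability guarantee for Denise by one that holds for every positive semidefinite matrix, using narrower networks of the same architecture. For $2\le k<(n-k)^2$, the cost is exactly $n(n+1)/2$ networks. The lower bound applies to all continuous maps into $P_{k,n}$, so changing the activation, the depth or the output layer does not avoid it.

Like the theorem they extend, our results concern the existence of weights. They give no bound on the depth and no guarantee for gradient training, and we report no experiments. The error that smaller ensembles must incur is positive, but we have not estimated it. For $k=1$, and for $(n-k)^2\le k\le n-2$, the exact value of $\kappa(n,k)$ remains open, with additive gaps of at most $3n$ and $n$ respectively.

## References

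- M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
- A. Blondal, H. Hatami, P. Hatami, C. Lalov and S. Tretiak. Simplicial covering dimension of extremal concept classes. arXiv:2511.11819, 2025.
- E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.
- V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.
- N. R. Franco. Measurability and continuity of parametric low-rank approximation in Hilbert spaces: linear operators and random variables. arXiv:2409.09102, 2024.
- N. Gillis and S. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.
- V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 2016.
- A. Guzmán-Rivera, D. Batra and P. Kohli. Multiple choice learning: learning to produce multiple structured outputs. *NIPS*, 2012.
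- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- C. Herrera, F. Krach, A. Kratsios, P. Ruyssen and J. Teichmann. Denise: deep robust principal component analysis for positive semidefinite matrices. *TMLR*, 2023. arXiv:2004.13612.
- P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.
- A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins and H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.
- A. Kratsios and L. Papon. Universal approximation theorems for differentiable geometric deep learning. *JMLR*, 2022.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
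- P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, 1965.
- S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.
- J. Shin, N. Kim, G. Hwang and S. Park. Minimum width for universal approximation using squashable activation functions. arXiv:2504.07371, 2025.
- S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.
- S. Xiang and H. Li. Revisiting the continuity of rotation representations in neural networks. arXiv:2006.06234, 2020.
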